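# Long-term Causal Inference under Unrestricted Persistent Confounding: How Far a Short Experiment Reaches

Claude

*Autonomous unpublished manuscript*

## Abstract

A short experiment can correct a long observational study only if something links the two time scales. Existing methods supply the link through surrogacy, a functional form for the confounding bias, or completeness of proxies. We determine what can be learned when each unit simply follows its own time-homogeneous Markov chain on $k$ states, with parameters that depend arbitrarily on a latent confounder. For fixed $k$ and an experiment with $T$ periods and $n$ units, the minimax error for the heterogeneous effect at horizon $H>T$ is, up to constant factors,
$$\exp\big\{-\Theta\big(\min\{T,\log n\}\,(T/H)^{\gamma}\big)\big\}.$$
Here $\gamma=1$ if the states are observed and $\gamma=\max\{k,2\}/2$ if they are hidden. With observed states, the identified set therefore shrinks uniformly to a point exactly when $H=o(T^2)$. With $k\ge2$ hidden states the threshold is $T^{1+2/k}$. No mixing, reversibility or rank condition is used. The lower bounds hold even when the entire observational distribution is known. The main tool is a sharp extrapolation inequality for arbitrary mixtures of Markov chains.

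## 1 Introduction

Experiments usually end before the outcome of interest appears. Observational records last longer, but latent confounders affect both treatment and outcomes. Anyone combining the two needs to know how far into the future an experiment of a given length and size can determine a causal effect.

Existing answers depend on an assumption that directly links the short and long term. Ghassami et al. [4] equate the two confounding biases. Chen et al. [1] let the bias be multiplied in each period by a function of the observed covariates, and study how the experiment length and the horizon affect the error. Imbens et al. [5] use a Markov-type structure given the confounder, together with completeness conditions.

These assumptions exclude simple forms of heterogeneity. The assumption of [1] generally fails if the confounder affects how fast a unit's outcome decays. Completeness fails if outcomes are discrete and the confounder is continuous.

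We keep a Markov structure, take it to be time-homogeneous, and allow any dependence on the confounder. Our contributions are as follows.

- **Identification without completeness or a bias model.** We prove that approximate bridge functions always exist and determine the worst-case width of the identified set. With observed states, an experiment of length of order $\sqrt H$ is necessary and sufficient for any fixed small error at horizon $H$.
- **Minimax estimation.** We give an estimator and a lower bound that match, up to constants in the exponent, for all $n$, $T$ and $H$. With observed states, uniform consistency is possible exactly when $H=o(T\min\{T,\log n\})$.
- **Dynamic treatment regimes.** One sequentially randomized experiment of length $O(\sqrt{H\log H})$ determines the horizon-$H$ value of every history-dependent policy, up to vanishing error.

## 2 Related Work

**Long-term causal inference.** Surrogacy [2] and latent unconfoundedness [3] generally fail when a confounder keeps acting on the outcomes. Such persistent confounding is handled by restricting the bias [1, 4] or by proxy and completeness conditions [5, 6, 7]. Tran et al. [8] extrapolate Markov dynamics that are shared across units given the observed state. Our assumptions are not nested with those of [1] or [5]. Chen et al. allow explosive bias, and Imbens et al. allow time-varying dynamics on general state spaces. We allow an arbitrary confounder to determine each unit's dynamics.

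**Mixtures and short panels.** Heterogeneous Markov chains have been studied through finite mixtures [9, 10]. For average effects in nonlinear panels, identified sets shrink with the panel length [11], and polynomial approximation gives nearly unbiased estimators [12, 13]. Our target lies at a horizon that may grow much faster than the panel.

**Extrapolation.** The square root originates in the approximation of $z^H$ by polynomials of degree about $\sqrt H$ [14]. The closest result to our main inequality is due to Bogdanov et al. [15]. It implies that two mixtures of i.i.d. bits that agree on $T$ coordinates are within $O(H^{3/2})e^{-cT^2/H}$ on $H$ coordinates, and they show this is essentially tight. We treat Markov chains, allow approximate agreement, and remove the polynomial factor.

Logarithmic gains from sample size also occur for binomial mixtures [16] and unseen species [17]. We use the duality between estimators and two-point lower bounds [18, 19]. Polyanskiy and Wu [19] also combine it with complex analysis.

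## 3 Preliminaries

### 3.1 Notation, Problem Definition, Basic Assumptions

Let $A\in\{0,1\}$ be the treatment, $X\in[0,1]^d$ the covariates and $U$ a latent confounder in an arbitrary space. The potential outcomes are a sequence $S(a)=S_{0:H}(a)$ and a long-term outcome $Y(a)\in[0,1]$. Throughout, $H>T\ge1$. In the notation of [1], $H=T+\mu$.

We have two independent i.i.d. samples. The experiment ($G=E$) records $(X,A,S_{0:T})$ for $n$ units. The observational study ($G=O$) records $(X,A,S_{0:H},Y)$ for $n_o$ units. The target is
$$\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x].$$

Fix $\eta\in(0,1/2)$. The following assumptions are maintained throughout.

**Assumption 3.1 (Consistency).** $S=S(A)$ and $Y=Y(A)$.

**Assumption 3.2 (Positivity).** $\eta\le\Pr(A=1\mid X,U,G=O)\le1-\eta$. In both groups $X$ has a density with values in $[\eta,1/\eta]$.

**Assumption 3.3 (Observational data).** $A\perp(S(a),Y(a))\mid X,U,G=O$.

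**Assumption 3.4 (Experimental data).** In the experiment, $A$ is a fair coin independent of $(X,U,S(a),Y(a))$.

**Assumption 3.5 (Data combination).** The law of $(U,S(a),Y(a))$ given $X$ is the same in both groups.

Constants $c,C>0$ may change between occurrences. They depend only on $\eta$, the number of states $k$ and, for estimation, the dimension and smoothness. They never depend on $n$, $T$ or $H$.

### 3.2 The FCAECB Assumption [1]

For scalar outcomes with $Y=S_H$, let $\mu^G_t(a,x)=\mathbb E[S_t\mid A=a,X=x,G]$. The confounding bias is
$$\omega_t(x)=\mu^E_t(1,x)-\mu^E_t(0,x)-\mu^O_t(1,x)+\mu^O_t(0,x).$$
The functional conditional additive equi-confounding bias (FCAECB) assumption of [1] implies $\omega_{t+1}(x)=f(x)\omega_t(x)$. Hence
$$\tau(x)=\mu^O_H(1,x)-\mu^O_H(0,x)+f(x)^{H-T}\omega_T(x).\tag{1}$$
If the decay factor also depends on $U$, the bias is a mixture of geometric sequences. It then need not satisfy a recurrence of any finite order.

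## 4 Long-term Identification under Unit-Specific Markov Dynamics

We consider two alternative assumptions. In each, $\theta_a(X,U)$ is an arbitrary measurable function.

**Assumption 4.1 (Observed Markov states, OM).** Given $(X,U)$, the sequence $S_{0:H}(a)$ is a time-homogeneous Markov chain on $k\ge2$ states, with initial law and transition matrix $\theta_a(X,U)=(\nu,P)$. Moreover,
$$\mathbb E[Y(a)\mid S_{0:H}(a),X,U]=h_a(S_{0:H}(a),X)$$
for a possibly unknown function $h_a$ with values in $[0,1]$.

**Assumption 4.2 (Hidden Markov states, HM).** The outcomes lie in $[0,1]$, $Y=S_H$, and
$$\mathbb E[S_t(a)\mid X,U]=\phi_t(a,X)+\nu^\top P^tr,\qquad 0\le t\le H.$$
Here $\theta_a(X,U)=(\nu,P,r)$ consists of a probability vector, a substochastic $k\times k$ matrix and $r\in[-1,1]^k$, with $k\ge1$. The trends $\phi_t$ are unknown and unrestricted.

**Remark (Interpretation).** In OM, the condition on $Y$ is automatic when $Y$ is a function of the path, such as the final state or the fraction of time employed. The confounder acts on every transition. In HM, a time-varying latent state evolves under a unit-specific law, and missing row mass represents an absorbing exit. Taking $k=1$ and $P=f(X)$ gives FCAECB. When $h_a$ or $\phi_t$ is unknown, neither sample suffices alone.

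Set $\gamma=1$ under OM and $\gamma=\max\{k,2\}/2$ under HM. For $0\le\varepsilon\le1$, with $\log(1/0)=\infty$, define
$$\Lambda=\min\{T,\log(1/\varepsilon)\},\qquad \mathcal L(\varepsilon)=\Lambda\,(T/H)^\gamma .$$

**Theorem 4.3 (Extrapolation inequality).** *Let $\sigma$ be a signed measure on the parameters $\theta$, with $|\sigma|$ of total mass at most one.*

*(a) For OM, let*
$$D_t=\sum_{s_0,\dots,s_t}\Big|\int\nu(s_0)P_{s_0s_1}\cdots P_{s_{t-1}s_t}\,d\sigma\Big|.$$
*If $D_T\le\varepsilon$, then $D_H\le Ce^{-c\mathcal L(\varepsilon)}$.*

*(b) For HM, let $b_t=\int\nu^\top P^tr\,d\sigma$. If $\max_{t\le T}|b_t|\le\varepsilon$, then $|b_H|\le Ce^{-c\mathcal L(\varepsilon)}$.*

The proof is in Appendices C and D. By (a), two mixtures of $k$-state chains with the same law for $T$ steps have nearly the same law for $o(T^2)$ steps.

The proof of (a) regards the transition counts of a path as complex variables, so that rescaling them connects long paths to short ones. The difficulty is that a short path cannot contain a fraction of a rare transition. We therefore freeze the rare cycles one at a time. At each stage, the product of the path length and the logarithmic accuracy changes by only a constant factor.

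We next define bridge functions. Under OM, for $h$ with values in $[0,1]$, an *$\varepsilon$-bridge* is a function $g$ minimizing
$$\sup_\theta\big|\mathbb E_\theta g(S_{0:T})-\mathbb E_\theta h(S_{0:H})\big|+\varepsilon\|g\|_\infty.\tag{2}$$
Under HM, it is a vector $q$ minimizing
$$\sup_\theta\Big|\sum_{t=0}^Tq_t\,\nu^\top P^tr-\nu^\top P^Hr\Big|+\varepsilon\|q\|_1.\tag{3}$$
Both programs are convex, and neither involves the law of $U$.

**Proposition 4.4 (Universal bridges).** *The minima in (2) and (3) are at most $Ce^{-c\mathcal L(\varepsilon)}$.*

Let $W$ be the supremum of $|\tau(x)-\tau'(x)|$ over pairs of models that give the same law of the recorded variables, given $X=x$, in both groups. This is the worst-case width of the identified set.

**Theorem 4.5 (Identification).** *Under either OM or HM,*
$$c\exp\{-CT^{1+\gamma}/H^\gamma\}\le W\le C\exp\{-cT^{1+\gamma}/H^\gamma\}.$$
*The following formulas approximate $\tau(x)$ to within the upper bound. Under OM, $h_a$ is identified from the observational data, and with $g_{a,x}$ a $0$-bridge for $h_a(\cdot,x)$ the formula is*
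$$\mathbb E[g_{1,x}(S_{0:T})\mid A=1,X=x,G=E]-\mathbb E[g_{0,x}(S_{0:T})\mid A=0,X=x,G=E].\tag{4}$$
*Under HM, with $q$ a $0$-bridge, it is*
$$\mu^O_H(1,x)-\mu^O_H(0,x)+\sum_{t=0}^Tq_t\,\omega_t(x).\tag{5}$$

Both results are proved in Appendix F. Formula (5) replaces the fitted factor in (1) by weights that depend only on $(k,T,H)$.

**Remark (The value of recording the state).** The hard instances for HM are chains with $k$ live states in which only survival is recorded. If the live state is recorded too, the same instances satisfy OM. For $k\ge3$, this extends the reach from $T^{1+2/k}$ to $T^2$.

Theorem 4.3 also covers treatments that change over time. Suppose each unit has its own initial law and its own kernel $P(s'\mid s,a)$ on $k$ observed states. In the experiment, each unit draws independent uniform numbers $p_1,\dots,p_k\in[0,1]$ and receives $A_t\sim\mathrm{Bernoulli}(p_{S_t})$. The *value* of a policy is the population mean, under that policy, of a given $[0,1]$-valued function of $(S_0,A_0,\dots,A_{H-1},S_H)$.

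**Corollary 4.6 (Dynamic regimes).** *Suppose two populations give the same experimental law of $(S_t,A_t)_{t\le T}$. For every randomized policy based on the observed history, their values differ by at most*
$$C(H+1)^{2k(k+1)}e^{-cT^2/H}.$$

The proof is in Appendix G.

## 5 Long-term Causal Effect Estimation

### 5.1 Estimator

Fix $x$ and a smoothness level $\beta\in(0,1]$. Put $\varepsilon=n^{-\beta/(2\beta+d)}$, and let $V\subset[0,1]^d$ be a cube of side $\varepsilon^{1/\beta}$ containing $x$. All averages use only units with $X\in V$. Empty averages are zero.

- **S1.** Under HM, estimate the observable $\mu^G_t(a,x)$ by averages. Under OM, take $\hat h_a=h_a(\cdot,x)$ if it is known. Otherwise let $\hat h_a(s)$ be the average of $Y$ over observational units in arm $a$ whose path has the same initial state and transition counts as $s$.
- **S2.** Find an $\varepsilon$-bridge from (3), or from (2) with $h=\hat h_a$.
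- **S3.** Obtain $\hat\tau(x)$ by inserting this bridge and sample averages into (5) or (4).

### 5.2 Convergence Rate Analysis

**Assumption 5.1 (Smoothness).** The function $\tau$, and each $h_a(s,\cdot)$ or $\phi_t(a,\cdot)$, is $\beta$-Hölder with constant one.

**Theorem 5.2 (Minimax rate).** *Consider all models satisfying Assumption 5.1 and OM, or all models satisfying Assumption 5.1 and HM. Let $\mathcal L_n=\min\{T,\log n\}(T/H)^\gamma$.*

*(a) Suppose $n_o\ge n$. Under OM with unknown $h_a$, suppose $n_o\ge k(H+1)^{k^2}n$. Then*
$$\sup\ \mathbb E|\hat\tau(x)-\tau(x)|\le Ce^{-c\mathcal L_n}.$$

*(b) Even if the observational distribution is known exactly,*
$$\inf_{\tilde\tau}\ \sup\ \mathbb E|\tilde\tau-\tau(x)|\ge ce^{-C\mathcal L_n}.$$

The proof is in Appendix H.

**Remark (Choosing $T$ and $n$).** Under the conditions of (a), uniform consistency is possible if and only if
$$H=o\big(T\min\{T,\log n\}^{1/\gamma}\big).$$
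Once $\log n$ exceeds $T$, more units do not change the order of the reachable horizon. When $T\ge\log n$, the error is $n^{-\Theta((T/H)^\gamma)}$ up to constant factors. The horizon thus enters the exponent of the rate, whereas it is a multiplicative factor in the bound stated in [1].

## 6 Conclusion

Under unit-specific Markov dynamics, a short experiment determines effects far beyond its own duration, whatever the persistent confounder. We found the order of this reach for both identification and estimation. It is quadratic in the experiment length when states are observed, shorter when three or more states are hidden, and limited logarithmically by the sample size.

## Appendix A. Limitations

The constants in the exponents are not matched, and ours deteriorate rapidly with $k$. Some dependence on $k$ is unavoidable. With $T+2$ states, two chains can count through the first $T$ periods identically and then separate. A time-inhomogeneous chain can do this with two states, so homogeneity cannot simply be dropped either.

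The lower bounds are worst-case statements, and particular populations may be much easier. We have not optimized the condition on $n_o$, analyzed the cost of solving (2) and (3), or run simulations.

## Appendix B. Two Auxiliary Lemmas

**Lemma B.1 (Duality).** *Let $\Theta$ be a compact metric space, and let $\psi:\Theta\to\mathbb R$ and $\Phi:\Theta\to\mathbb R^N$ be continuous. For any norm with dual $\|\cdot\|_*$ and any $\varepsilon\ge0$,*
$$\min_g\Big\{\sup_\Theta|\psi-g^\top\Phi|+\varepsilon\|g\|\Big\}=\max\Big\{\int\psi\,d\sigma:\ |\sigma|(\Theta)\le1,\ \Big\|\int\Phi\,d\sigma\Big\|_*\le\varepsilon\Big\}.$$

*Proof.* Write the supremum as the maximum of $\int(\psi-g^\top\Phi)\,d\sigma$ over the weak-* compact unit ball of measures, and apply the minimax theorem. The infimum over $g$ is $\int\psi\,d\sigma$ if the constraint holds and $-\infty$ otherwise. The minimum is attained by coercivity if $\varepsilon>0$, and as a best approximation from a finite-dimensional space if $\varepsilon=0$. ∎

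Let $\mathbb D=\{|z-1|<1\}$, and let $\oint$ denote the mean over its boundary. For $0<u\le2$, put $\lambda(u)=1+\log(2/u)\ge1$. We use standard properties of harmonic measure [20].

**Lemma B.2.** *There is an absolute constant $C_0$ with the following property. For $0<\delta\le1/8$ and $|z_0-1|\le1/4$, there is a probability measure $\mathfrak m$ on $[\delta,2\delta]$ such that*
$$|f(z_0)|\le2\oint|f(z)|\,e^{-\kappa\lambda(\operatorname{Re}z)}+e^{C_0\kappa/\delta}\int|f|\,d\mathfrak m$$
*for every $\kappa>0$ and every $f$ holomorphic on $\mathbb D$ and continuous on its closure.*

*Proof.* Let $\mathfrak h$ be harmonic measure at $z_0$ for $\mathbb D\setminus[\delta,2\delta]$. On the circle it is dominated by the Poisson measure, hence by twice the uniform measure.

To bound its mass on the slit, consider the Green potential
$$v(z)=\frac1\delta\int_\delta^{2\delta}\log\Big|\frac{z+u-zu}{z-u}\Big|\,du.$$
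It is continuous, harmonic off the slit, zero on the circle, and at most $1+\log8<4$ on the slit. Also $v(1)\ge\delta$. Harnack's inequality on $|z-1|<3/4$ gives $v(z_0)\ge\delta/2$. Hence $\mathfrak h([\delta,2\delta])\ge\delta/8$.

Define $w=e^{-\kappa\lambda(\operatorname{Re}z)}$ on the circle and $w=e^{C_0\kappa/\delta}$ on the slit. Since $\oint\lambda(\operatorname{Re}z)<\infty$, a large $C_0$ gives $\int\log w\,d\mathfrak h\ge0$. By subharmonicity and Jensen's inequality,
$$|f(z_0)|\le\exp\int\log(|f|w)\,d\mathfrak h\le\int|f|w\,d\mathfrak h.$$
Take $\mathfrak m$ to be the normalized restriction of $\mathfrak h$ to the slit. ∎

## Appendix C. Proof of Theorem 4.3(a)

### C.1 Cycle coordinates

For a path, let $N=(N_e)$ be its matrix of transition counts, $N_i$ its row sums and $|N|$ its length. Write $P^N=\prod_eP_e^{N_e}$. If $w(i_0,N)$ is the number of paths from $i_0$ with counts $N$, then
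$$D_t=\sum_{i_0,\ |N|=t}w(i_0,N)\Big|\int\nu(i_0)P^N\,d\sigma\Big|.$$
By marginalization, $D_t$ is nondecreasing in $t$.

A *pattern* consists of a state $i_0$, the count matrix $B$ of a path from $i_0$, and linearly independent count matrices $Z_1,\dots,Z_m$ of simple cycles in the support of $B$. Loops count as cycles, and $m\le k^2$. Put
$$N(y)=B+\sum_jy_jZ_j.$$
This map is injective. For $y\in\mathbb Z_+^m$, the matrix $N(y)$ has the same support and net flows as $B$. By Euler's theorem it is the count matrix of a path with the same endpoints.

A finite list of patterns, depending only on $k$, covers all pairs $(i_0,N)$. To see this, decompose $N$ into a simple path and simple cycles. Let $B_0$ consist of the simple path and one copy of each cycle that occurs. By Carathéodory's theorem for cones, $N-B_0=\sum_jt_jZ_j$ with independent cycles and real $t_j\ge0$. Take $y_j=\lfloor t_j\rfloor$ and $B=N-\sum_jy_jZ_j$. Then $B$ has bounded integer entries and the same support and net flows as $N$.

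### C.2 Complex counts

Fix a pattern. Below, $e$ and $i$ range over the nonzero entries and rows of $B$. For $y\in\mathbb C^m$ with $\operatorname{Re}y\ge0$, we have $\operatorname{Re}N_e(y)\ge1$. With $N=N(y)$, define the holomorphic functions
$$\Psi(y)=\sum_iN_i\log N_i-\sum_eN_e\log N_e,\qquad F(y)=e^{\Psi(y)}\int\nu(i_0)P^{N}\,d\sigma.$$
Here $P^N=0$ if some $P_e=0$. For real $y$, define $\bar F(y)$ in the same way with $|\sigma|$. Then
$$|F(y)|\le\exp\{\operatorname{Re}\Psi(y)-\Psi(\operatorname{Re}y)\}\,\bar F(\operatorname{Re}y).\tag{6}$$

For $y\in\mathbb Z^m_+$, put $\rho(y)=w(i_0,N(y))e^{-\Psi(y)}$. All sums over $y$ are over this lattice. Path probabilities of each length sum to one, and $D_T\le e^{-\Lambda}$. So for $t\ge1$,
$$\sum_{\|y\|_\infty\le t}\rho(y)\bar F(y)\le Ct,\qquad\sum_{|N(y)|\le T}\rho(y)|F(y)|\le2Te^{-\Lambda}.\tag{7}$$

Whittle's formula [21], in the tree form given by the BEST theorem, states that
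$$w(i_0,N)=\frac{\prod_iN_i!}{\prod_eN_e!}\sum_{\mathcal T}\prod_{(i,j)\in\mathcal T}\frac{N_{ij}}{N_i}.\tag{8}$$
The sum is over spanning trees of the support directed toward the final state. This set of trees is fixed within a pattern. By Stirling's formula, $\rho$ is within constant factors of $(\prod_iN_i/\prod_eN_e)^{1/2}$ times the tree sum. Therefore, for $R\ge1$,
$$\rho(y)\le CR^C\rho(y')\quad\text{if}\quad R^{-1}\le\frac{1+y_j}{1+y_j'}\le R\ \text{ for all }j.\tag{9}$$

A second derivative $\partial_j\partial_l\Psi$ is a bounded sum of terms $1/N_i$ and $-1/N_e$ with $i$ and $e$ on the cycle $Z_j$. Thus
$$|\partial_j\partial_l\Psi(y)|\le C/(1+\operatorname{Re}y_j).\tag{10}$$
In particular, when all $P_e>0$, the logarithm of $e^{\Psi(y)}P^{N(y)}$ is within $C$ of an affine function on each real unit box. An affine function is largest at a corner. Integrating against $\nu(i_0)\,d|\sigma|$ gives, for real $y\ge0$,
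$$\bar F(y)\le C\sum_{y':\ y'_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}}\bar F(y').\tag{11}$$

For $J\subset\{1,\dots,m\}$, let $y^z$ be $y$ with its coordinates in $J$ multiplied by $z$.

**Lemma C.1 (Rescaling).** *Let $y\ge0$ and $L\ge1$, with $y_j\le L$ outside $J$. If $|z|\le2$ and $u=\operatorname{Re}z>0$, then*
$$|F(y^z)|\le e^{CL\lambda(u)}\bar F(y^u).$$

*Proof.* The function $\Psi(y^z)$ is a sum of terms $\pm(b+zv)\log(b+zv)$ with $b\ge1$, $v\ge0$, $\sum b\le CL$ and $\sum\pm v=0$. Terms with $v=0$ are constant. Since $\sum\pm v=0$, the sum $\sum\pm zv\log(zv)$ is a real multiple of $z$, so subtracting it does not change the exponent in (6). Each remaining term has the form
$$\chi(z)=b\log(b+zv)+zv\log\big(1+b/(zv)\big).$$
The second summand has modulus at most $b$, because $|\log(1+\zeta)|\le|\zeta|$ when $\operatorname{Re}\zeta\ge0$. Also $1\le|b+zv|/(b+uv)\le2/u$. Hence $|\operatorname{Re}\chi(z)-\chi(u)|\le2b\lambda(u)$. Sum and apply (6). ∎

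**Lemma C.2 (Return to integer counts).** *There is a constant $C_1\ge1$ with the following property. Let $\ell\ge1$ be an integer. Let $y\ge0$ be real, integral outside $J$, and satisfy $y_j\ge C_1\ell$ on $J$. Then*
$$|F(y)|\le\sum_{y'}\big(2^{m\ell}|F(y')|+e^{-\ell}\bar F(y')\big),$$
*where $y'$ ranges over lattice points that equal $y$ outside $J$ and satisfy $\|y'-y\|_\infty\le C_1\ell/2$.*

*Proof.* Let $\bar S=\sum_{y'}\bar F(y')$ and let $R\ge2$ be a constant. Consider $\zeta\in\mathbb C^J$ with $\|\zeta\|_\infty\le R\ell$. Expand $\Psi(y+\zeta)$ about $y+\operatorname{Re}\zeta$. The linear term is imaginary. If $C_1$ is a large multiple of $R^2$, then (10) bounds the remainder by $CR^2\ell/C_1\le\ell$. So (6) and (11) give $|F(y+\zeta)|\le Ce^\ell\bar S$.

Let $p$ be the Taylor polynomial of $\zeta\mapsto F(y+\zeta)$ of total degree below $\ell$. Cauchy's estimate along complex lines gives
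$$|F(y+\zeta)-p(\zeta)|\le C(e/R)^\ell\bar S\qquad(\|\zeta\|_\infty\le\ell).$$
Recover $p(0)=F(y)$ by Lagrange interpolation in each coordinate of $J$, at the nodes $y_j+\zeta_j=\lfloor y_j\rfloor+i$ for $1\le i\le\ell$. The $i$th weight has modulus at most $\binom\ell i$. Hence
$$|F(y)|\le2^{m\ell}\Big(\max_{y'}|F(y')|+C(e/R)^\ell\bar S\Big).$$
A large $R$ gives the claim. ∎

### C.3 Freezing cycles one at a time

Let $\Sigma_J(t,L)$ be the sum of $\rho(y)|F(y)|$ over lattice points with $y_j\le t$ on $J$ and $y_j\le L$ outside $J$.

**Lemma C.3.** *There are constants $K_0,\dots,K_m\ge1$ such that*
$$t\ge T,\quad L\ge1,\quad K_{|J|}\,tL\le T\Lambda\quad\Longrightarrow\quad\Sigma_J(t,L)\le te^{-L}.$$

*Proof.* We use induction on $|J|$ and write $K=K_{|J|}$. The hypothesis implies $KL\le\Lambda\le T$. If $J$ is empty and $K$ is large, every path in the sum has length at most $CL\le T$. Then (7) gives $\Sigma_J\le2Te^{-\Lambda}\le te^{-L}$.

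Let $J$ be nonempty. We choose large constants $a_1$ and then $a_2$, set
$$a_3=2C_1a_2,\qquad a_4=\max\{12a_3,\ 2(m+1)a_2\},$$
and choose $K$ last. The constants $C$ below do not depend on these choices. Put
$$v(y)=\min_{j\in J}y_j,\qquad C_2=8k^3,\qquad\delta_i=2^iT/(C_2t)\quad(i\ge0).$$

*Points with a rare cycle.* Suppose $K\ge256a_3K_{|J|-1}$. By induction, the points with $v(y)\le256a_3L$ contribute at most
$$\sum_{j\in J}\Sigma_{J\setminus j}(t,256a_3L)\le mte^{-256a_3L}\le te^{-L}/3.$$

For every other point, let $\delta(y)$ be the least $\delta_i$ with $\delta_i^2v(y)\ge a_3L$. Either $i=0$, or minimality gives $\delta(y)^2v(y)<4a_3L$. In both cases $\delta(y)\le1/8$.

Apply Lemma B.2 to $z\mapsto F(y^z)$ with $z_0=1$, $\kappa=a_1L$ and $\delta=\delta(y)$. Multiply by $\rho(y)$ and sum over $y$. We bound the circle and slit terms separately.

*Circle terms.* Fix $z$ on the circle with $u=\operatorname{Re}z>0$. Apply Lemma C.1, and round $y^u$ to lattice points $y'$ by (11). Each $y'$ arises from at most $(1+2/u)^m$ points $y$. It satisfies $\|y'\|_\infty\le3t$, and (9) applies with $R=4/u$. By (7),
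$$\sum_y\rho(y)|F(y^z)|\le te^{CL\lambda(u)}.$$
Since $\lambda\ge1$, the circle terms total at most $2te^{-(a_1-C)L}\le te^{-L}/3$ for large $a_1$.

*Slit terms.* Fix $\delta=\delta_i\le1/8$ and $u\in[\delta,2\delta]$, and put $\ell=\lceil a_2L/\delta\rceil$. If $\delta(y)=\delta$, then $uy_j\ge a_3L/\delta\ge C_1\ell$ on $J$. Lemma C.2 therefore applies to $y^u$. The resulting lattice points satisfy
$$\delta y_j/2\le y'_j\le3\delta y_j\quad(j\in J),\qquad y_j'=y_j\quad(j\notin J).$$
Each $y'$ arises from at most $(C\ell/\delta)^m$ points $y$. Using (7), (9) and $1/\delta\le\ell$, we get
$$\sum_{\delta(y)=\delta}\rho(y)|F(y^u)|\le C\ell^C\big(2^{m\ell}\Sigma'+te^{-\ell}\big),\tag{12}$$
where $\Sigma'$ is the sum of $\rho|F|$ over the distinct points $y'$ that arise.

We claim that $\Sigma'\le Cte^{-L'}$, where $L'=a_4L/\delta$.

- If $i=0$, then $|N(y')|\le3k^3\delta_0t+CL\le T$ for large $K$. Also $L'=C_2a_4Lt/T\le\Lambda$ for large $K$. The claim follows from (7).
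- If $i\ge1$, some coordinate of $y'$ in $J$ is at most $3\delta v(y)\le12a_3L/\delta\le L'$. All coordinates in $J$ are at most $t'=C_2\delta t$. We have $T\le t'\le C_2t$ and $t'L'=C_2a_4tL$. For $K\ge C_2a_4K_{|J|-1}$, induction gives $\Sigma'\le\sum_{j\in J}\Sigma_{J\setminus j}(t',L')\le mt'e^{-L'}$.

Since $L'\ge(m+1)\ell$, the right side of (12) is at most $Ct\ell^Ce^{-\ell}$. The measure $\mathfrak m$ is the same for all $y$ at a given scale. So the slit terms at scale $\delta$ total at most
$$Ct\ell^Ce^{-\ell}e^{C_0a_1L/\delta}\le te^{-L/\delta}$$
for large $a_2$. Summing over the scales $\delta_i\le1/8$ gives at most $2te^{-8L}\le te^{-L}/3$.

The three contributions sum to at most $te^{-L}$. ∎

To finish the proof of Theorem 4.3(a), let $K$ be the largest constant in Lemma C.3 over the finite list of patterns. Put $L=T\Lambda/(2KH)$. If $L<1$, use $D_H\le1$. Otherwise,
$$HD_H\le\sum_{t=H}^{2H-1}D_t\le\sum_{\text{patterns}}\Sigma_{\{1,\dots,m\}}(2H,L)\le CHe^{-L}.\qquad∎$$

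## Appendix D. Proof of Theorem 4.3(b)

Let $p=k!$. Since $|b_H|\le1$, we may assume that $\mathcal L=\mathcal L(\varepsilon)$ exceeds a large constant. In particular $T\ge4p$. Write $H=pH'+j$ with $0\le j<p$, and let $T'=\lfloor(T-j)/p\rfloor$. Then $T/(2p)\le T'\le H'$. Put $M=I-P^p$ and
$$\varphi(t)=\int\nu^\top e^{-tM}P^jr\,d\sigma=e^{-t}\sum_{l\ge0}b_{pl+j}\frac{t^l}{l!}.$$
The Poisson tail bound gives
$$|\varphi(t)|\le e^{-\Lambda}+(e/8)^{T'}\le2e^{-\Lambda/(2p)}\qquad(0\le t\le T'/8).\tag{13}$$

*A bound in complex time.* We use the Dmitriev–Dynkin inequality; see [22]. It states that every eigenvalue $\xi$ of a nonnegative $k\times k$ matrix with spectral radius at most one satisfies
$$\operatorname{Re}\xi+|\operatorname{Im}\xi|\tan(\pi/k)\le1\qquad(k\ge3).$$
For $k\le2$ the eigenvalues are real. So the nonzero eigenvalues $m_l$ of $M$ satisfy
$$|\arg m_l|\le\vartheta:=\frac\pi2-\frac\pi{2\gamma}.$$

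In the $\ell^\infty$ operator norm, $\|(w+M)^{-1}\|\le1/\operatorname{Re}w$ when $\operatorname{Re}w>0$. Fix $s\ne0$. On the disc with center $2|s|$ and radius $|s|$,
$$\|\operatorname{adj}(w+M)\|\le|s|^{-1}\prod_{l=1}^k(3|s|+|m_l|).$$
The adjugate is a polynomial of degree $k-1$ in $w$. The same bound therefore holds at $w=s$ with an extra factor $3^{k-1}$.

Let $0<\alpha\le\pi/(2\gamma)$. If $|\arg s|\le\pi-\vartheta-\alpha/2$, then $|s+m_l|\ge c\alpha(|s|+|m_l|)$. Dividing by the determinant gives
$$\|(s+M)^{-1}\|\le C\alpha^{-k}/|s|.$$

Now let $|\arg t|=\pi/(2\gamma)-\alpha$, and write
$$e^{-tM}=\frac1{2\pi i}\int e^{ts}(s+M)^{-1}\,ds.$$
The contour consists of the rays $\arg s=\pm(\pi-\vartheta-\alpha/2)$, $|s|\ge1/|t|$, joined by the circular arc through $1/|t|$. On the rays, $\operatorname{Re}(ts)\le-c\alpha|ts|$. Hence $|\varphi(t)|\le C\alpha^{-k-1}$.

*Extrapolation.* Let $f(z)=\varphi(H'z^{1/\gamma})$. On $\partial\mathbb D$ we have $\alpha\ge\operatorname{Re}z/(2\gamma)$, so $|f(z)|\le e^{C\lambda(\operatorname{Re}z)}$. Apply Lemma B.2 with
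$$\delta=\tfrac12\big(T'/(8H')\big)^\gamma,\qquad\kappa=\delta\Lambda/(4pC_0)\ge c\mathcal L.$$
On the slit, (13) applies. Taking $z_0=e^{i\gamma u}$ gives
$$|\varphi(H'e^{iu})|\le2e^{C-\kappa}+2e^{-\Lambda/(4p)}\le Ce^{-c\mathcal L}\qquad\big(|u|\le1/(4\gamma)\big).\tag{14}$$

*Return to discrete time.* This step is analytic depoissonization [23]. By Cauchy's and Stirling's formulas,
$$|b_H|\le C\sqrt{H'}\,e^{-H'}\int_{-\pi}^{\pi}|e^t\varphi(t)|\,du,\qquad t=H'e^{iu}.$$
Since $\sqrt{H'}\int_{-\pi}^\pi e^{-H'(1-\cos u)}du\le C$, the arc in (14) contributes at most $Ce^{-c\mathcal L}$.

By Perron–Frobenius theory, an eigenvalue of $P$ of modulus one is a root of unity of order at most $k$. The eigenvalues of all the matrices $P^p$ thus form a compact subset of the closed unit disc that meets the circle only at $1$. Off the arc, every such eigenvalue $\xi$ satisfies $\operatorname{Re}(e^{iu}\xi)\le1-c$. Schur triangularization then gives
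$$|e^t\varphi(t)|\le\sup_P\|e^{tP^p}\|\le C(H')^{k-1}e^{(1-c)H'}.$$
The rest of the circle contributes at most $Ce^{-cH}\le Ce^{-c\mathcal L}$. ∎

## Appendix E. A Lower Bound for Bridges

In the *survival model* with $k$ live states, a chain starts from $\nu$ and moves by a substochastic matrix $P$ until it is killed. We record $S_t=1$ while it is alive and $S_t=0$ afterwards. Thus $\mathbb E_\theta S_t=\nu^\top P^t\mathbf 1$.

**Lemma E.1.** *Let $\gamma=\max\{k,2\}/2$ and $0\le\varepsilon\le1/3$. In the survival model, every function $g$ satisfies*
$$\Delta:=\sup_\theta|\mathbb E_\theta g(S_{0:T})-\mathbb E_\theta S_H|+\varepsilon\|g\|_\infty\ge ce^{-C\mathcal L(\varepsilon)}.$$

*Proof.* We may assume $\Delta\le1/2$. Write $\mathcal L=\mathcal L(\varepsilon)$, and note that $\Lambda\ge1$. Let $g_j$ be the value of $g$ on the record whose last $1$ is at time $j$. Define
$$q(z)=(1-z)\sum_{j<T}g_jz^j+g_Tz^T,\qquad Q(s)=q(1-s).$$
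Then $\mathbb E_\theta g=\nu^\top q(P)\mathbf 1$, so
$$\|(q(P)-P^H)\mathbf 1\|_\infty\le\Delta\quad\text{for all substochastic }P.\tag{15}$$
Taking $P=(1-s)I$ gives
$$|Q(s)-(1-s)^H|\le\Delta\qquad(0\le s\le1).\tag{16}$$
By (16) and the Bernstein–Walsh inequality [20], $|Q(s)|\le C^T$ for $|s|\le1$. The definition of $q$ also gives $|Q(s)|\le\varepsilon^{-1}e^{2T|s|}$. Using the first bound if $\Lambda=T$ and the second otherwise,
$$|Q(s)|\le e^{C\Lambda}\qquad(|s|\le\Lambda/T).\tag{17}$$

With $\vartheta$ as in Appendix D and a large constant $K$ to be chosen, put
$$R=\frac{\Lambda}{2T}\sin\frac\pi{2\gamma},\qquad s_0=\frac{K(1+\mathcal L)}H,$$
$$\Omega=\{s_0+ue^{i\phi}:\ 0<u<R,\ \vartheta<\phi<2\pi-\vartheta\}.$$
Since $1+\mathcal L\le2\Lambda$, there is a constant $C_3$ such that $s_0\le R/3$ whenever $H\ge C_3KT$. We treat this case first.

*The straight sides of $\Omega$.* If $k\le2$, they lie in $[0,1]$, where $|Q|\le2$. In this case put $\tilde Q=Q$.

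If $k\ge3$, write a point on a side as
$$s=s_0+ue^{\pm i\vartheta}=a(1-\xi),\qquad\xi=\varrho e^{\mp2\pi i/k},$$
where $a=s_0+u/(2\sin(\pi/k))\le1$ and $\varrho=1-s_0/a$. Let $Z$ be the cyclic matrix with $Z_{j,j+1}=1$ for $j<k$, $Z_{k1}=\varrho^k$, and other entries zero. The matrix $P=(1-a)I+aZ$ is substochastic. It has the left eigenvector $v=(\xi^{k-j})_{j=1}^k$ with eigenvalue $1-s$, and
$$\|v\|_1\le k,\qquad|v^\top\mathbf 1|=\frac{1-\varrho^k}{|1-\xi|}\ge\frac{s_0}{2a}.$$
Applying $v^\top$ to the vector in (15) gives
$$|Q(s)|\le1+2k\Delta a/s_0\le C|s-2s_0|/s_0,$$
where the last step uses $\vartheta\ge\pi/6$. In this case put $\tilde Q(s)=s_0Q(s)/(s-2s_0)$. Its pole lies outside $\overline\Omega$.

*Growth near zero.* In both cases $|\tilde Q|\le C$ on the straight sides, and $|\tilde Q|\le e^{C\Lambda}$ on the arc by (17). A power map with exponent $\alpha=\gamma/(1+\gamma)$ sends $\Omega$ to a half-disc. So the arc has harmonic measure at most $C(s_0/R)^\alpha$ at points within $2s_0$ of the vertex.

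The disc $|s|\le s_0$ lies in $\overline\Omega$, and $|Q|\le3|\tilde Q|$ there. On this disc,
$$\log|Q(s)|\le C+C\Lambda(s_0/R)^\alpha\le CK^\alpha(1+\mathcal L),$$
because $\Lambda^{1-\alpha}(T/H)^\alpha=\mathcal L^{1-\alpha}$. The constants $C$ here do not depend on $K$.

By (16), $|Q(0)|\ge1/2$, while $|Q|\le e^{-K(1+\mathcal L)/2}+\Delta$ on $[s_0/2,s_0]$. In the disc slit along this segment, the harmonic measure of the slit at $0$ is a positive absolute constant. Subharmonicity of $\log|Q|$ gives
$$e^{-K(1+\mathcal L)/2}+\Delta\ge e^{-CK^\alpha(1+\mathcal L)}.$$
Since $\alpha<1$, a large fixed $K$ yields $\Delta\ge e^{-K(1+\mathcal L)/2}$.

*The case $H<C_3KT$.* Now $\mathcal L\ge c\Lambda$. Since $g_T=Q(0)\ge1/2$, we have $\Delta\ge\varepsilon/2$. The polynomial $z^H-q(z)$ is monic, so Chebyshev's theorem on $[0,1]$ gives $\Delta\ge2\cdot4^{-H}\ge e^{-CT}$. Together these give $\Delta\ge e^{-C\Lambda}$, as required. ∎

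## Appendix F. Proofs of Proposition 4.4 and Theorem 4.5

*Proposition 4.4.* For (2), apply Lemma B.1 with $\Phi$ the vector of $T$-step path probabilities and $\psi=\mathbb E_\theta h$. The dual constraint is $D_T\le\varepsilon$, and $\int\psi\,d\sigma\le D_H$. For (3), the dual constraint is $\max_{t\le T}|b_t|\le\varepsilon$ and the objective is $b_H$. Theorem 4.3 bounds both values. ∎

*Upper bound in Theorem 4.5.* Under OM, Assumptions 3.1 and 3.3 give
$$h_a(s,x)=\mathbb E[Y\mid S_{0:H}=s,A=a,X=x,G=O].$$
By positivity, this identifies $h_a$ on every path that $S_{0:H}(a)$ takes with positive probability given $X=x$. Set $h_a=0$ on the other paths. The bridge bound holds for every $\theta$, so averaging it over $U$ given $X=x$ proves the claim for (4).

Under HM, the trend $\phi_t(a,x)$ cancels in $\mu_t^E(a,x)-\mu_t^O(a,x)$. Thus $\omega_t(x)=\int\nu^\top P^tr\,d\sigma$ for all $t\le H$, where $\sigma$ is a signed sum of four probability measures. Also
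$$\tau(x)=\mu^O_H(1,x)-\mu^O_H(0,x)+\omega_H(x).$$
Proposition 4.4 now proves the claim for (5). Both formulas depend only on observable laws, which bounds $W$.

*Lower bound.* We construct a pair of models for each $\varepsilon\in[0,1/3]$. For HM, use the survival model with $k$ live states, $r=\mathbf 1$ and $\phi_t=0$. For OM, use one live state, so that $S$ is an observed two-state chain. In both cases $Y=S_H$, and $X$ is uniform and independent of everything else.

Lemmas B.1 and E.1 give a signed measure $\sigma=\sigma_+-\sigma_-$ with $|\sigma|(\Theta)\le1$ and
$$\int\mathbb E_\theta S_H\,d\sigma\ge ce^{-C\mathcal L(\varepsilon)},$$
whose induced signed law of $S_{0:T}$ has $\ell^1$ norm at most $\varepsilon$. In particular $|\sigma(\Theta)|\le\varepsilon$.

Let $\theta_*$ be a parameter with $P=0$. Add mass at $\theta_*$ to make $\sigma_\pm$ into probability measures $\pi_\pm$. Their laws of $S_{0:T}$ differ by at most $2\varepsilon$ in $\ell^1$, and the difference of their means of $S_H$ is unchanged.

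Let $\bar\pi=(\pi_++\pi_-)/2$ and fix a small $\kappa\in(0,1)$. A unit has parameter $U$ under treatment and $\theta_*$ under control. In the observational population of model $\pm$, let $\Pr(A=1)=1/2$ and
$$U\mid A=1\ \sim\ \bar\pi,\qquad U\mid A=0\ \sim\ (1-\kappa)\bar\pi+\kappa\pi_\pm.$$
Generate the potential outcomes independently of $A$ given $U$, and give the experiment the same marginal law of $U$. Since $0\le d\pi_\pm/d\bar\pi\le2$, the propensity lies in $[1/(2+\kappa),1/(2-\kappa)]$. Positivity therefore holds for some $\kappa$ depending only on $\eta$.

The two models have identical observational laws, because treated units follow $\bar\pi$ and untreated units reveal only $\theta_*$. Their marginal laws of $U$ differ by $\kappa(\pi_+-\pi_-)/2$. Consequently:

- the laws of one experimental record differ by at most $\varepsilon$ in $\ell^1$;
- the effects differ by at least $ce^{-C\mathcal L(\varepsilon)}$.

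Taking $\varepsilon=0$ completes the proof. ∎

## Appendix G. Proof of Corollary 4.6

Given the unit's parameters and $(p_i)$, the process $(S_t,A_t)$ is a homogeneous chain on $2k$ states. By Theorem 4.3(a), if the experiment were continued to time $H$, its laws in the two populations would differ by at most $Ce^{-cT^2/H}$ in $\ell^1$.

Group trajectories by the initial state $i_0$ and the counts $N=(N_{iaj})$ of state, action and next state. Under a policy, a class has probability $w_*\,\nu(i_0)P^N$, where $w_*$ sums the products of action probabilities over the class. This weight does not depend on $(\nu,P)$. Evaluating at the empirical kernel $\hat P$ of the class gives $w_*\hat P^N\le1$.

Let $w_0$ be the corresponding weight in the experiment. Averaged over $(p_i)$, the actions of each trajectory have weight $\prod_iN_{i0}!\,N_{i1}!/(N_i+1)!$. Formula (8) also holds for edges labeled by actions, and its tree sum is at least $H^{-k}$. Thus
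$$w_0\hat P^N\ge(H+1)^{-2k}\prod_{i,a}\Big(N_{ia}!\prod_j\frac{\hat P(j\mid i,a)^{N_{iaj}}}{N_{iaj}!}\Big)\ge(H+1)^{-2k-2k^2}.$$
The last step holds because each of the $2k$ factors is the largest probability of a multinomial law with at most $(H+1)^k$ outcomes.

Hence $w_*/w_0\le(H+1)^{2k(k+1)}$. The policy value is therefore the experimental mean of a function of the class that is bounded by this quantity and is the same in both populations. The claim follows. ∎

## Appendix H. Proof of Theorem 5.2

*(a)* In each arm of each sample, the expected number of units with $X\in V$ is at least $cn\varepsilon^{d/\beta}=c\varepsilon^{-2}$. The average of a variable bounded by $B$ therefore estimates its conditional mean with expected absolute error at most $CB\varepsilon$. This bound includes the event that the average is empty. By smoothness, $\tau_V=\mathbb E[\tau(X)\mid X\in V,G=E]$ is within $C\varepsilon$ of $\tau(x)$.

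Under HM, define $\omega_t^V$ as $\omega_t$, but conditioning on $X\in V$. The observational contrast of $Y$ on $V$ plus $\omega_H^V$ equals $\tau_V$. Smoothness of the trends gives
$$\omega_t^V=\int\nu^\top P^tr\,d\sigma+O(\varepsilon)$$
uniformly in $t$, with $|\sigma|(\Theta)\le4$. The risk is thus at most four times the supremum in (3), plus $C\varepsilon(1+\|q\|_1)$. By Proposition 4.4, it is at most $Ce^{-c\mathcal L(\varepsilon)}+C\varepsilon$.

Under OM, condition on the observational sample. By Proposition 4.4, the experimental average of the bridge estimates
$$\mathbb E[\hat h_a(S_{0:H}(a))\mid X\in V,G=E]$$
with expected error at most $Ce^{-c\mathcal L(\varepsilon)}$. It remains to compare this quantity with $\mathbb E[Y(a)\mid X\in V,G=E]$. If $h_a$ is known, they differ by at most $C\varepsilon$.

If $h_a$ is unknown, let $\zeta$ index the classes of paths in step S1. There are at most $k(H+1)^{k^2}$ classes. Given $(X,U)$, the path is uniform within its class. So for $X\in V$, the mean of $Y(a)$ given $(\zeta,X,U)$ is within $C\varepsilon$ of the class average $\bar h(\zeta)$ of $h_a(\cdot,x)$.

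Let $p^G_\zeta$ be the probability of class $\zeta$ given $A=a$ and $X\in V$ in group $G$. Assumptions 3.2–3.5 give $p_\zeta^E\le Cp_\zeta^O$. By the Cauchy–Schwarz inequality and the condition on $n_o$,
$$\sum_\zeta p^E_\zeta\,\mathbb E|\hat h_a(\zeta)-\bar h(\zeta)|\le C\varepsilon+C\sum_\zeta\sqrt{\frac{p^O_\zeta}{n_o\varepsilon^{d/\beta}}}\le C\varepsilon.$$

In every case the risk is at most $Ce^{-c\mathcal L(\varepsilon)}+C\varepsilon$. Since $\varepsilon\le e^{-\mathcal L(\varepsilon)}$ and $\mathcal L(\varepsilon)\ge\frac\beta{2\beta+d}\mathcal L_n$, part (a) follows.

*(b)* Use the pair of models from Appendix F with $\varepsilon=1/(3n)$. Nothing in them depends on $X$, so Assumption 5.1 holds. Their observational distributions coincide, and their experimental samples are within $1/6$ in total variation. Their effects differ by at least $ce^{-C\mathcal L_n}$, because $\mathcal L(1/(3n))\le\mathcal L_n+\log3$. Le Cam's two-point inequality gives the bound. ∎
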